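# Geometric Separation and Rectifiability: What $\ell^1$ Minimization Extracts from a Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known theorems on geometric separation by wavelets and shearlets assume that the data consist of finitely many point singularities together with regular curves or surfaces. We consider instead an arbitrary finite measure on $\mathbb R^n$ carried by a set of $\sigma$-finite $m$-dimensional Hausdorff measure, $1\le m<n$. We determine how it is split by two $\ell^1$ problems, both of which treat all scales at once and use the Dirac basis as their isotropic dictionary. If the directional dictionary is the high-pass filtered $(n-m)$-plane transform, then, as the cutoff frequency grows, the minimizers converge in total variation to the rectifiable and the purely unrectifiable parts of the data. If it is a weighted Parseval frame of band-limited shearlets, then, in an iterated limit of two parameters, the shearlet component converges to the part of the data that is $C^\beta$-rectifiable for every $\beta<2$. The main step is an inverse theorem, which also gives a converse to the optimal sparsity of shearlets. In dimensions two and three, if a bounded, compactly supported BV function has the coefficient summability of a cartoon-like function, then its jump set is $C^\beta$-rectifiable for every $\beta<2$.

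*Key words and phrases*: geometric separation, $\ell^1$ minimization, projections, rectifiability, shearlets, sparse representations.
*AMS Mathematics Subject Classification*: 42C15, 42C40, 28A75, 44A12.

## 1 Introduction

Morphological Component Analysis [17] splits a signal into parts by asking each part to be sparse in its own dictionary. Donoho and Kutyniok [7] showed that this principle has geometric content: in the plane, $\ell^1$ minimization over wavelets and curvelets separates points from a smooth curve, asymptotically at fine scales. Their motivating example was a distribution of matter in space, to be split into clusters, filaments and sheets. Related planar results appear in [6, 14].

Guo and Labate [12] treated points and polyhedra in $\mathbb R^3$, and later points and piecewise smooth surfaces [13]. Two ideas of [12] are our starting point. The error is measured in the $\ell^1$ norm, which tolerates edges and vertices, and the surface is analyzed through small flat patches, each seen by few shear directions.

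In all these results the data are assumed to fit a model, and the theorem confirms that the algorithm finds the components put into it. This leaves open the question behind the method. *Which geometric property decides whether a piece of the data goes to the directional dictionary?* Consider, for instance, the surface measure of a polyhedron added to the natural measure of a self-similar Cantor set of dimension two. The two components have the same dimension and the same scaling of mass, and they may intersect.

We show that the deciding property is rectifiability. Let $f$ be a finite measure carried by a set of $\sigma$-finite $\mathcal H^m$ measure. No assumption is made on smoothness, signs, amplitudes or relative position.

- With the Dirac basis and the plane transform, $\ell^1$ minimization computes, in the limit, the Besicovitch–Federer decomposition of $f$ (Theorem 2.1).
- With the Dirac basis and shearlets, it computes, in an iterated limit, the part of $f$ that is rectifiable of every order below two (Theorem 2.2).

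The second result requires showing that sparse shearlet coefficients *force* regularity. The opposite implication is the subject of the optimal approximation theorems [3, 9, 10]. Corollary 2.3 gives a converse to them for bounded, compactly supported BV functions in dimensions two and three. To our knowledge, neither this converse nor a separation theorem for unrectifiable data was known.

Our minimization problems differ from those of [7, 12, 13]. They couple all scales, because an unrectifiable set can look flat over arbitrarily long ranges of scales. Also, our pointlike components are singular measures, whereas theirs are locally integrable functions. Our theorems therefore do not contain theirs.

In place of cluster coherence we use an uncertainty principle derived from the Besicovitch–Federer projection theorem and the structure theorem of De Philippis and Rindler [4]. It rests on a link between singularity and injectivity of typical projections, for which the closest earlier work is that of Tasso [19]. The passage from an uncertainty principle to $\ell^1$ recovery follows Donoho and Stark [8]. The inverse theorem uses a multilinear estimate for transversal shearlets. Its last step is a standard argument on higher order rectifiability; compare [2, 5, 16].

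Section 2 formulates the problem and states the results. Section 3 contains the proofs.

### 1.1 Notation

Throughout, $1\le m\le n-1$ and $d=n-m$. We write $\mathcal M$ for the space of finite complex Borel measures on $\mathbb R^n$, with norm $\|v\|=|v|(\mathbb R^n)$. This is the $\ell^1$ norm associated with the Dirac basis, and it extends the $L^1$ norm. The restriction of $f$ to a Borel set $E$ is $f\llcorner E$, and $v\preceq f$ means that $v$ is such a restriction.

We put $\hat v(\xi)=\int e^{-2\pi i\xi\cdot x}dv(x)$ and $\langle v,\psi\rangle=\int\bar\psi\,dv$. The Fourier multiplier with symbol $\Gamma$ is $\Gamma(D)$, and $\gamma_\varepsilon(x)=\varepsilon^{-n}e^{-\pi|x|^2/\varepsilon^2}$. For $1<\beta<2$, $C^\beta$ means $C^{1,\beta-1}$. The symbols $\lesssim$ and $\simeq$ denote inequalities up to constants that do not depend on the scale or on the frame indices.

## 2 The geometric separation problem for measures

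Let $1\le\beta<2$. A measure is *$C^\beta$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^m$ and is carried by countably many $m$-dimensional $C^\beta$ submanifolds. A Borel set $K$ is called *$\beta$-dust* if it has $\sigma$-finite $\mathcal H^m$ measure and $\mathcal H^m(K\cap S)=0$ for each such submanifold $S$. Thus $1$-dust, or simply *dust*, is a purely $m$-unrectifiable set of $\sigma$-finite measure. Every Borel $\mathcal H^m$-null set is dust.

Let $\mathcal M_m$ consist of the $f\in\mathcal M$ carried by a Borel set of $\sigma$-finite $\mathcal H^m$ measure. By exhaustion, such a set is the union of a $\beta$-dust and a set covered by countably many $C^\beta$ submanifolds. Applying the Lebesgue decomposition on the second set, we obtain a unique splitting

$$f=\mathcal P_\beta f+\mathcal T_\beta f ,$$

where $\mathcal P_\beta f$ is carried by a $\beta$-dust and $\mathcal T_\beta f\preceq f$ is $C^\beta$-rectifiable. For $\beta=1$ this is the Besicovitch–Federer decomposition.

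The restrictions $\mathcal T_\beta f$ decrease with $\beta$. Hence

$$\mathcal T_{2-}f=\lim_{\beta\uparrow2}\mathcal T_\beta f$$

exists in norm. It is the largest restriction of $f$ that is $C^\beta$-rectifiable for all $\beta<2$. It includes, for example, any integrable density on countably many flat or $C^2$ faces.

### 2.1 The plane transform

Let $dL$ be the invariant probability measure on the $m$-dimensional subspaces $L\subset\mathbb R^n$, and let $\pi_L$ be the orthogonal projection. The pairs $(L,t)$, $t\in L$, parametrize the affine $d$-planes $t+L^\perp$. For $v\in\mathcal M$, let $Rv$ be the image of $dL\times v$ under $(L,x)\mapsto(L,\pi_Lx)$.

Absolute continuity of $Rv$, and its singular part $(Rv)^s$, refer to the measure $d\mathcal H^m(t)\,dL$. If $v\in L^1$, then $Rv$ is absolutely continuous, and its density is the integral of $v$ over $t+L^\perp$. So $R$ is the Radon transform if $m=1$ and the X-ray transform if $m=n-1$. Convolving $v$ with $\gamma_\varepsilon$ amounts to convolving $Rv$ with a Gaussian in $t$.

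### 2.2 A Parseval frame of shearlets

The fine-scale elements of the frame are

$$\psi_{\omega,k}(x)=|\det M_\omega|^{1/2}g_\omega(M_\omega x-k),\qquad \hat g_\omega(\zeta)=\Gamma_\omega(M_\omega^T\zeta),$$

where $k\in\mathbb Z^n$, $\omega\in\Omega_j$ and $j\ge0$. We assume only the following properties.

**(S1)** The windows are real and $\Gamma_{-1}^2+\sum_\omega\Gamma_\omega^2=1$, where $\Gamma_{-1}\in C_c^\infty$ is the coarse-scale window.

**(S2)** The functions $\hat g_\omega$ are smooth and supported in $[-\frac12,\frac12]^n$. Their derivatives of each order are bounded uniformly in $\omega$.

**(S3)** For $\omega\in\Omega_j$, the window $\Gamma_\omega$ is supported in $|\xi|\simeq4^j$, and there is a unit vector $e_\omega$ with $|M_\omega x|\simeq4^j|x\cdot e_\omega|+2^j|x|$. Each spherical cap of radius $2^{-j}$ contains $e_\omega$ for boundedly many $\omega\in\Omega_j$.

It follows that, for $\omega\in\Omega_j$,

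$$|\det M_\omega|\simeq2^{(n+1)j},\qquad \operatorname{dist}(\xi,\mathbb Re_\omega)\lesssim2^j\quad\text{on }\operatorname{supp}\Gamma_\omega. \tag{2.1}$$

Here is an example in every dimension. Take real smooth functions $W,\vartheta,\chi_1,\dots,\chi_n$ as follows.

- $W$ is supported in $\frac1{16}\le|\xi|_\infty\le\frac12$, and $\Gamma_{-1}^2+\sum_{j\ge0}W(4^{-j}\cdot)^2=1$.
- $\vartheta$ is supported in $[-1,1]$, and $\sum_{\ell\in\mathbb Z}\vartheta(\cdot-\ell)^2=1$.
- $\chi_i$ is homogeneous of degree zero on $\mathbb R^n\setminus\{0\}$ and supported in $|\xi|_\infty\le2|\xi_i|$, and $\sum\chi_i^2=1$.

For $\omega=(j,i,\ell)$ with $\ell\in\mathbb Z^{n-1}$ and $|\ell|_\infty\le2^{j+1}$, put

$$\Gamma_\omega(\xi)=W(4^{-j}\xi)\,\chi_i(\xi)\prod_{l\ne i}\vartheta\Big(2^j\frac{\xi_l}{\xi_i}-\ell_l\Big),$$

with $(M_\omega x)_i=4^jx_i+2^j\sum_{l\neq i}\ell_lx_l$ and $(M_\omega x)_l=2^jx_l$ for $l\ne i$. This is the system of [11, 12], except that the pyramids are joined by the cutoffs $\chi_i$ instead of boundary shearlets.

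We normalize the $\ell^1$ norms of the coefficients by

$$s_\omega(v)=2^{-(n+1)j/2}\sum_{k}|\langle v,\psi_{\omega,k}\rangle|\quad(\omega\in\Omega_j),\qquad s_j(v)=\sum_{\omega\in\Omega_j}s_\omega(v),$$

and define

$$N_\sigma(v)=\sum_{j\ge0}2^{-(d-1+\sigma)j}s_j(v).$$

A flat $m$-dimensional patch occupies about $2^{(d-1)j}$ directions at scale $j$. So $\sigma$ measures how much excess over the flat case is allowed.

### 2.3 Main theorems

For $\varepsilon>0$ we consider two problems over $u,v\in\mathcal M$:

$$\min\ \|u\|+2\|R(v-v*\gamma_\varepsilon)\|\quad\text{subject to }u+v=f, \tag{2.2}$$

$$\min\ \|u\|+\varepsilon N_\sigma(v)\quad\text{subject to }u+v=f. \tag{2.3}$$

Both have minimizers. We denote an arbitrary one by $(U_\varepsilon,V_\varepsilon)$.

**Theorem 2.1.** *Let $f=P+T$, where $P\in\mathcal M$ is carried by dust and $T\in\mathcal M$ has absolutely continuous transform $RT$. The minimizers of (2.2) satisfy*

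$$\|U_\varepsilon-P\|=\|V_\varepsilon-T\|\le2\|R(T-T*\gamma_\varepsilon)\|\longrightarrow0\qquad(\varepsilon\to0).$$

*This applies to every $f\in\mathcal M_m$, with $P=\mathcal P_1f$ and $T=\mathcal T_1f$.*

The bound does not depend on $P$.

**Theorem 2.2.** *Assume (S1)–(S3), and let $0<\sigma\le1$. For every $f\in\mathcal M$ there is $\mathcal S_\sigma f\preceq f$ such that the minimizers of (2.3) satisfy $\|V_\varepsilon-\mathcal S_\sigma f\|\to0$ as $\varepsilon\to0$. If $f\in\mathcal M_m$, then:*

(i) *$\mathcal S_\sigma f\preceq\mathcal T_1f$, and for each $\varepsilon$ the data $f$ and $\mathcal T_1f$ have the same optimal components $V_\varepsilon$;*

(ii) *$\mathcal T_\beta f\preceq\mathcal S_\sigma f$ whenever $\dfrac{2}{1+\sigma/m}<\beta<2$;*

(iii) *$\mathcal S_\sigma f\preceq\mathcal T_\beta f$ whenever $1<\beta<\dfrac2{1+(d+1)\sigma}$.*

*Consequently, for every $f\in\mathcal M_m$,*

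$$\lim_{\sigma\to0}\ \lim_{\varepsilon\to0}V_\varepsilon=\mathcal T_{2-}f\qquad\text{in total variation.}$$

The results of [3, 9, 10] place the curvelet or shearlet coefficients of cartoon-like functions in $\ell^q$ for all $q>2/3$ if $n=2$, and for all $q>1$ if $n=3$. We obtain the following converse.

**Corollary 2.3.** *Assume (S1)–(S3). Let $f\in BV(\mathbb R^n)\cap L^\infty$ have compact support, jump set $J_f$ and coefficient sequence $c=(\langle f,\psi_{\omega,k}\rangle)$. In each of the following cases, $J_f$ is covered, up to an $\mathcal H^{n-1}$-null set, by countably many $C^\beta$ hypersurfaces:*

(a) *$n=2$, $c\in\ell^q$ for some $\frac23<q<1$, and $1<\beta<\frac2{3q-1}$;*

(b) *$n=2$, $c\in\ell^q$ for all $q>\frac23$, and $1<\beta<2$;*

(c) *$n=3$, $c\in\ell^q$ for all $q>1$, and $1<\beta<2$.*

The components can also be approximated from blurred data, provided that the blur is removed before $\varepsilon$ tends to zero.

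**Proposition 2.4.** *Fix $f\in\mathcal M$, $\varepsilon>0$ and one of the two problems. Let $V^h$ be an optimal second component for the data $f*\gamma_h$. Then $(V^h)$ is bounded in $\mathcal M$, and each weak-$*$ limit point as $h\to0$ is an optimal second component for $f$.*

**Remark 2.1.** For $n=3$, $m=2$, $\sigma=1$, the coefficients at scale $j$ enter $N_\sigma$ with weight $2^{-3j}$. For a function in the $j$-th subband, $\|u\|$ is comparable to $2^{-3j}$ times its wavelet $\ell^1$ norm. On a single subband, the two norms in (2.3) are therefore equivalent to those of [12], up to a common factor. With this weighting the shearlet component rejects all dust, including points and filaments. In the limit it retains every $C^\beta$-rectifiable surface measure with $\beta>4/3$.

**Remark 2.2.** Let $f=f_0+f_1+f_2$ in $\mathbb R^3$, where $f_0$ is atomic and $f_1,f_2$ are finite rectifiable measures of dimensions one and two. Theorem 2.1 with $m=2$ recovers $f_2$. Applied to $f-f_2$ with $m=1$, it recovers $f_1$ and $f_0$. Thus clusters, filaments and sheets are separated with no smoothness assumption.

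## 3 Proof of the main theorems

We first reduce Theorem 2.2 to the description of a closed subspace of $\mathcal M$. Sections 3.1–3.3 provide that description, and Section 3.1 also proves Theorem 2.1.

Write $v_\omega=\Gamma_\omega(D)^2v$ and $s_j^*(v)=\sum_{|j'-j|\le C}s_{j'}(v)$, where $C$ is a large constant.

**Lemma 3.1.** *For $v\in\mathcal M$,*

$$v_\omega=\sum_k\langle v,\psi_{\omega,k}\rangle\psi_{\omega,k},\qquad\|v_\omega\|\lesssim s_\omega(v)\lesssim\|v\|. \tag{3.1}$$

*For fixed $\zeta\in\mathbb R^n$ and all large $j$, uniformly in $h>0$,*

$$s_j(e^{2\pi i\zeta\cdot x}v)+s_j(v*\gamma_h)\lesssim s_j^*(v).$$

*If $\partial_iv\in\mathcal M$, then also $s_j(\partial_iv)\lesssim4^js_j^*(v)$ for large $j$.*

*Proof.* The identity follows by expanding $\Gamma_\omega\hat v$ in a Fourier series on $M_\omega^T[-\frac12,\frac12]^n$. By (S2), the $g_\omega$ form a bounded set of Schwartz functions. Thus $\|g_\omega\|_1\lesssim1$ and $\sum_k|g_\omega(x-k)|\lesssim1$. With (2.1), these give the two inequalities in (3.1).

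The number $s_\omega(v)$ depends only on $\hat v$ on $\operatorname{supp}\Gamma_\omega$. Let $\omega\in\Omega_j$ with $j$ large. By (S3) and (2.1), the set $\operatorname{supp}\Gamma_\omega-\zeta$ misses the coarse window and meets boundedly many sets $\operatorname{supp}\Gamma_{\omega'}$, all at scales within $C$ of $j$. Each $\omega'$ arises from boundedly many $\omega$. Replace $v$ by the sum of the corresponding $v_{\omega'}$ and apply (3.1). For the derivative, use also Bernstein's inequality $\|\partial_iv_{\omega'}\|\lesssim4^j\|v_{\omega'}\|$. $\square$

*Existence of minimizers and proof of Proposition 2.4.* Let $N(v)$ be the second term of (2.2) or (2.3). It is weak-$*$ lower semicontinuous. For (2.3) this is Fatou's lemma. For (2.2), $\|Rv\|$ is the supremum of the pairings of $v$ with the functions

$$x\mapsto\int a(L,\pi_Lx)\,dL,\qquad a\in C_c,\quad |a|\le1 .$$

These functions belong to $C_0(\mathbb R^n)$, and $v\mapsto v*\gamma_\varepsilon$ is weak-$*$ continuous. Since the term $\|f-v\|$ bounds minimizing sequences, minimizers exist.

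If $N(v)<\infty$, then $\limsup_{h\to0}N(v*\gamma_h)\le N(v)$. For (2.2) this holds because Gaussian convolution is a contraction. For (2.3), (3.1) applied to a smooth low-pass version of $v$ gives $s_j(v*\gamma_h-v)\to0$ for each $j$, and Lemma 3.1 allows dominated convergence. Finally,

$$\|f*\gamma_h-V^h\|+N(V^h)\le\|f-v\|+N(v*\gamma_h).$$

Taking $v=0$ gives boundedness, and lower semicontinuity gives optimality of the limit points. $\square$

Let $X_\sigma=\{v\in\mathcal M:N_\sigma(v)<\infty\}$, and let $Y_\sigma$ be its norm closure in $\mathcal M$.

**Lemma 3.2.** *If $v\in Y_\sigma$ and $v'\in\mathcal M$ satisfies $v'\ll|v|$, then $v'\in Y_\sigma$. Every $f\in\mathcal M$ has a largest restriction $\mathcal S_\sigma f$ belonging to $Y_\sigma$. The minimizers of (2.3) satisfy*

$$\|V_\varepsilon-\mathcal S_\sigma f\|\le\inf_{v\in X_\sigma}\big(\|\mathcal S_\sigma f-v\|+\varepsilon N_\sigma(v)\big)\longrightarrow0 .$$

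*Proof.* By Lemma 3.1, $X_\sigma$, and hence $Y_\sigma$, is invariant under multiplication by trigonometric polynomials. These are dense in $L^1(|v|)$, by the Hahn–Banach theorem and uniqueness of the Fourier transform. This proves the first assertion.

The Borel sets $E$ with $f\llcorner E\in Y_\sigma$ are therefore closed under subsets and countable unions. Choose one that maximizes $|f|(E)$, and put $\mathcal S_\sigma f=f\llcorner E$. Then $f-\mathcal S_\sigma f$ is singular to every element of $Y_\sigma$, since a nonzero absolutely continuous part would enlarge $E$. Hence

$$\|f-v\|=\|f-\mathcal S_\sigma f\|+\|\mathcal S_\sigma f-v\|\qquad(v\in X_\sigma),$$

which gives the inequality. The infimum tends to zero because $\mathcal S_\sigma f\in Y_\sigma$. $\square$

### 3.1 Estimate for the unrectifiable component

We use two known theorems.

**Besicovitch–Federer** [15, Theorem 18.1]. *If $K$ is a purely $m$-unrectifiable Borel set with $\mathcal H^m(K)<\infty$, then $\mathcal H^m(\pi_LK)=0$ for almost every $L$.* By countable additivity, the conclusion holds for all dust.

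**De Philippis–Rindler** [4, Theorem 1.1, first order case]. *Let $\nu$ be a vector-valued Radon measure on a Euclidean space satisfying $\sum_\alpha B_\alpha\partial_\alpha\nu=0$, with constant matrices $B_\alpha$. At $|\nu|^s$-almost every point there is a vector $\xi\ne0$ such that $\sum_\alpha\xi_\alpha B_\alpha\frac{d\nu}{d|\nu|}=0$.*

The next lemma says that mass placed on dust cannot be cancelled in the plane transform, whatever the measure does elsewhere.

**Lemma 3.3.** *For every $v\in\mathcal M$ and every dust $K$, we have $|v|(K)\le\|(Rv)^s\|$.*

*Proof.* By inner regularity we may take $K$ compact. Write $x=(y,z)\in\mathbb R^m\times\mathbb R^d$. For almost every $L$, the translates of $L^\perp$ are the planes $y+Az=t$, with a unique $m\times d$ matrix $A$. In the coordinates $(A,t)$, null sets are the Lebesgue null sets, and $Rv$ is the image of $\varrho(A)\,dA\times v$ under

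$$\Pi(A,x)=(A,y+Az).$$

Here $\varrho$ is a positive probability density.

Put $\mu=(1+|x|^2)^{-1}|v|$. For $g\in L^1(\mu)$, let $[g]$ be the Radon measure $\Pi_*(dA\times g\mu)$. Disintegration along $\Pi$ gives probability measures $\mu_{A,t}$ on the planes $y+Az=t$ such that $[g]$ has density $\int g\,d\mu_{A,t}$ with respect to $[1]$.

For a test function $a$, the integral in $A$ of $\partial_{A_{il}}\big(a(A,y+Az)\big)$ vanishes. Integrating this identity against $\mu$ and against $z_l\mu$ gives, for all $i$ and $l$,

$$\partial_{A_{il}}[1]+\partial_{t_i}[z_l]=0,\qquad\partial_{A_{il}}[z_l]+\partial_{t_i}[z_l^2]=0 .$$

Apply the theorem of De Philippis and Rindler to $\nu=([1],([z_l])_l,([z_l^2])_l)$, whose variation has the same null sets as $[1]$. Let $a_l$ and $b_l$ be the means of $z_l$ and $z_l^2$ under $\mu_{A,t}$. At $[1]^s$-almost every point there is $(\alpha,\tau)\neq0$ with

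$$\alpha_{il}+\tau_ia_l=0,\qquad\alpha_{il}a_l+\tau_ib_l=0\qquad\text{for all }i,l.$$

The first equation forces $\tau\ne0$. The second then gives $b_l=a_l^2$ for every $l$. Hence $\mu_{A,t}$ is a point mass.

The set $Z=\Pi(\mathbb R^{m\times d}\times K)$ is closed. It is Lebesgue null, by the Besicovitch–Federer theorem and Fubini's theorem. So $\mu_{A,t}$ is a point mass $[1]$-almost everywhere on $Z$, and consequently $|[g]|=[|g|]$ on $Z$. Taking $g=dv/d\mu$, we obtain

$$\|(Rv)^s\|\ge|Rv|(Z)=(R|v|)(Z)\ge|v|(K).\qquad\square$$

*Proof of Theorem 2.1.* Let $K$ be a dust carrying $P$, and put $\Delta=U_\varepsilon-P=T-V_\varepsilon$. Lemma 3.3 gives $|T|(K)=0$. Since $R(V_\varepsilon*\gamma_\varepsilon)$ is absolutely continuous, the same lemma gives

$$2\|R(V_\varepsilon-V_\varepsilon*\gamma_\varepsilon)\|\ge2|V_\varepsilon|(K)=2|\Delta|(K).$$

Also, $\|U_\varepsilon\|\ge\|P\|-|\Delta|(K)+|\Delta|(K^c)$. The minimum in (2.2) is therefore at least $\|P\|+\|\Delta\|$. Comparison with the pair $(P,T)$ proves the bound. It tends to zero because the Gaussians form an approximate identity in $L^1$.

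It remains to check that $RT$ is absolutely continuous when $T$ is $C^1$-rectifiable. Let $S$ be an $m$-dimensional $C^1$ submanifold. For each $x\in S$, almost every $\pi_L$ is injective on the tangent space at $x$. By Fubini's theorem, for almost every $L$ the Jacobian of $\pi_L|_S$ is nonzero $\mathcal H^m$-almost everywhere. The area formula now gives the claim. $\square$

**Lemma 3.4.** *If $\sigma\le1$ and $v\in Y_\sigma$, then $|v|(K)=0$ for every dust $K$.*

*Proof.* We may assume $v\in X_\sigma$. Let $\omega\in\Omega_j$. The Fourier transform of $(\pi_L)_*v_\omega$ is the restriction of $\hat v_\omega$ to $L$. By (2.1), it vanishes unless $\operatorname{dist}(e_\omega,L)\lesssim2^{-j}$, and this event has probability $O(2^{-dj})$. By (3.1),

$$\int\sum_\omega\|(\pi_L)_*v_\omega\|_{L^1(L)}\,dL\lesssim\sum_j2^{-dj}s_j(v)\le N_\sigma(v).$$

For almost every $L$, these projections and that of $\Gamma_{-1}(D)^2v$ thus sum to a function in $L^1(L)$. By (S1), it has the same Fourier transform as $(\pi_L)_*v$. So $Rv$ is absolutely continuous, and Lemma 3.3 applies. $\square$

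### 3.2 Estimate for the rectifiable component

We only need membership in the closure $Y_\sigma$. This allows us to replace the surface by flat patches at each scale, as long as the errors are summable in $L^1$.

**Lemma 3.5.** *Let $0<\sigma\le1$ and $2/(1+\sigma/m)<\beta<2$. Every $C^\beta$-rectifiable measure in $\mathcal M$ belongs to $Y_\sigma$.*

*Proof.* By Lemma 3.2 and countable decomposition, it suffices to treat $v=\Phi_*(\chi\,dy)$. Here $\chi\in C_c^\infty(\mathbb R^m)$, and $\Phi(y)=(y,\varphi(y))$ in suitable orthonormal coordinates, with $\varphi\in C^\beta$ compactly supported. Choose $\theta$ with $2/\beta-1<\theta<\sigma/m$, and put $\rho=2^{-(1+\theta)j}$.

Take $b$ with $\hat b\in C_c^\infty((-1,1)^m)$ and $\hat b(0)=1$. By Poisson summation, $\sum_{q\in\mathbb Z^m}b(y-q)=1$. Let $\Phi_q$ be the first order Taylor polynomial of $\Phi$ at $\rho q$, and set

$$\nu_j=\sum_q\chi(\rho q)\,(\Phi_q)_*\big(b(y/\rho-q)\,dy\big).$$

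Take $\Lambda\in C_c^\infty(\mathbb R^n)$ equal to $1$ near the origin, and let $\hat H_j(\xi)=\Lambda(4^{-j}\xi)-\Lambda(4^{1-j}\xi)$. Since $\|H_j\|_1\lesssim1$ and $\|\nabla H_j\|_1\lesssim4^j$,

$$\begin{aligned}\|(v-\nu_j)*H_j\|&\lesssim\sum_q\int|b(y/\rho-q)|\Big(|\chi(y)-\chi(\rho q)|+|\chi(\rho q)|\,4^j|y-\rho q|^\beta\Big)dy\\&\lesssim\rho+4^j\rho^\beta .\end{aligned}\tag{3.2}$$

This is summable in $j$, because $(1+\theta)\beta>2$.

The measure $\nu_j$ has $O(\rho^{-m})$ terms, each of norm $O(\rho^m)$. If $L_q$ is the range of $D\Phi(\rho q)$, the $q$-th term has Fourier support in $|\pi_{L_q}\xi|\lesssim1/\rho$. After convolution with $H_j$, it is seen only by those $\omega$ whose scale is within $C$ of $j$ and which satisfy, by (2.1),

$$|\pi_{L_q}e_\omega|\lesssim4^{-j}(\rho^{-1}+2^j)\lesssim2^{(\theta-1)j}.$$

By (S3), the number of these $\omega$ is $O(2^{(n-1)j}2^{m(\theta-1)j})=O(2^{(d-1+m\theta)j})$. Applying (3.1) term by term, we get

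$$N_\sigma(\nu_j*H_j)\lesssim2^{(m\theta-\sigma)j}, \tag{3.3}$$

which is summable as well.

Put $v^J=v-\sum_{j>J}(v-\nu_j)*H_j$. By (3.2), $v^J\to v$ in norm. The Fourier transform of $v^J$ is the locally finite sum

$$\Lambda(4^{-J}\cdot)\,\hat v+\sum_{j>J}\hat\nu_j\hat H_j .$$

The first term meets finitely many windows, so (3.1) and (3.3) give $v^J\in X_\sigma$. $\square$

### 3.3 The inverse estimate

**Proposition 3.6.** *Let $\sigma>0$ and $1<\beta<2/(1+(d+1)\sigma)$. If $v\in Y_\sigma$, then $|v|(K)=0$ for every $\beta$-dust $K$.*

The idea is that a filtered version of $v$ is large on the surface carrying $v$. The shearlets responsible for this determine planes along which the filtered measure changes slowly, and the surface must follow these planes.

*Proof.* We may assume $v\in X_\sigma$. Suppose that $|v|(K)>0$. The hypothesis implies $\sigma<1$, so Lemma 3.4 shows that $v$ vanishes on dust, and in particular on $\mathcal H^m$-null sets. Hence, in suitable orthonormal coordinates, there is a $C^1$ graph

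$$S=\{(y,\varphi(y)):y\in\mathbb R^m\},\qquad\|D\varphi\|\le\kappa,$$

with $|v|(K\cap S)>0$ and $v\llcorner S=w\,\mathcal H^m\llcorner S$. Here $\kappa$ is a small constant depending only on $n$.

Put $\nu_x=v-w(x)\mathcal H^m\llcorner S$. By differentiation of measures and Egorov's theorem, there is a compact $G\subset K\cap S$ with $\mathcal H^m(G)>0$ on which $|w|\simeq1$ and

$$|\nu_x|(B(x,t))=o(t^m)\quad(t\to0),\qquad|\nu_x|(B(x,t))\lesssim t^m\quad(t>0), \tag{3.4}$$

uniformly in $x\in G$. Constants may now depend on $v$ and $G$. For large $j$, write

$$r=2^{-j},\qquad\delta=r^2,\qquad p=p_j=\delta^{1/\beta}.$$

Then $\delta=o(p)$ and $p\le r$.

*Step 1: functions that are large on $G$.* Let $n_1,\dots,n_d$ be the last $d$ coordinate vectors. Choose Schwartz functions $h_i$ such that $\hat h_i\ge0$ is supported in $B(n_i,3\kappa)$ and equals $1$ on $B(n_i,2\kappa)$. Define

$$F_i(x)=\delta^{-m}\int h_i\Big(\frac{x-z}\delta\Big)dv(z),\qquad\text{that is,}\qquad F_i=\delta^d\,\hat h_i(\delta D)v .$$

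By (3.4) and the continuity of $D\varphi$, as $j\to\infty$,

$$F_i(x)\longrightarrow w(x)\int_{T_xS}h_i\,d\mathcal H^m=w(x)\int_{(T_xS)^\perp}\hat h_i\,d\mathcal H^d$$

uniformly on $G$. The last integral is bounded below, because $(T_xS)^\perp$ passes within $\kappa$ of $n_i$. By (3.4), we also have $|\nabla F_i|\lesssim1/\delta$ within distance $\delta$ of $G$. So there is $c\in(0,1)$ such that, for large $j$,

$$|F_i(x)|\ge c\qquad\text{if }\operatorname{dist}(x,G)\le c\delta,\quad 1\le i\le d. \tag{3.5}$$

*Step 2: shearlet expansions.* Let $\eta=(\omega,k)$ range over the indices with scale within $C$ of $j$. By (3.1),

$$F_i=\sum_\eta a_\eta\theta_{i,\eta},\qquad a_\eta=\delta^d|\det M_\omega|^{1/2}\langle v,\psi_\eta\rangle,\qquad\theta_{i,\eta}(x)=g_{i,\omega}(M_\omega x-k),$$

where $\hat g_{i,\omega}(\zeta)=\hat h_i(\delta M_\omega^T\zeta)\hat g_\omega(\zeta)$. Since $\|\delta M_\omega\|\lesssim1$, the $g_{i,\omega}$ form a bounded set of Schwartz functions. Since $N_\sigma(v)<\infty$,

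$$\sum_\eta|a_\eta|\lesssim\delta^dr^{-(n+1)}s_j^*(v)\lesssim r^{-m-\sigma}.$$

Let $x_\eta=M_\omega^{-1}k$ and

$$A(x)=\sum_\eta|a_\eta|\,(1+|x-x_\eta|/r)^{-n}.$$

Because $n>m$, we have $\int_GA\,d\mathcal H^m\lesssim r^{-\sigma}$. Hence $G_j=\{x\in G:A(x)\le j^2r^{-\sigma}\}$ satisfies

$$\mathcal H^m(G\setminus G_j)\lesssim j^{-2}. \tag{3.6}$$

Cover $G_j$ by $O(r^{-m})$ balls $Q$ of radius $r$, with centers $x_Q\in G_j$. Fix one of them and put

$$b_\eta=|a_\eta|\,(1+|x_Q-x_\eta|/r)^{-n},\qquad E_\eta(x)=\big(1+|(x-x_\eta)\cdot e_\omega|/\delta\big)^{-2}.$$

Then $\sum b_\eta=A(x_Q)$. By (S3) and rapid decay, for $x\in3Q$ and every unit vector $e$,

$$|a_\eta\theta_{i,\eta}(x)|\lesssim b_\eta E_\eta(x),\qquad|a_\eta\partial_e\theta_{i,\eta}(x)|\lesssim b_\eta\Big(\frac{|e\cdot e_\omega|}\delta+\frac1r\Big)E_\eta(x). \tag{3.7}$$

The integral of the last expression over any segment in $3Q$ with direction $e$ is $O(b_\eta)$, whatever the angle between $e$ and $e_\omega$. So $F_1$ has variation $O(A(x_Q))$ on every segment in $3Q$.

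For an $m$-dimensional subspace $L$, define

$$\operatorname{osc}(x,L)=p^{-m}\int_{L\cap B(0,p)}|F_1(x+z)-F_1(x)|\,d\mathcal H^m(z).$$

Let $L'$ be a translate of $L$. For each $z$, foliate $L'$ by lines parallel to $z$ and use the variation bound on each line. This gives

$$\int_{L'\cap2Q}\operatorname{osc}(x,L)\,d\mathcal H^m(x)\lesssim p\,r^{m-1}A(x_Q). \tag{3.8}$$

*Step 3: the multilinear estimate.* Call $L$ admissible if it is the graph of a linear map $\mathbb R^m\to\mathbb R^d$ of norm at most one. Let $O_j(x)$ be the minimum of $\operatorname{osc}(x,L)$ over admissible $L$. It is continuous in $x$.

Let $I_i=\{\eta:\theta_{i,\eta}\ne0\}$. For large $j$ and $\eta=(\omega,k)\in I_i$, (2.1) gives $\operatorname{dist}(n_i,\mathbb Re_\omega)\le4\kappa$. Thus, if $\kappa$ is small, the directions $e_{\omega_1},\dots,e_{\omega_d}$ of any $\boldsymbol\eta=(\eta_1,\dots,\eta_d)\in I_1\times\dots\times I_d$ are uniformly linearly independent. Their common orthogonal complement $L_{\boldsymbol\eta}$ is admissible.

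Let $G_j^*$ be the $c\delta$-neighborhood of $G_j$. For $x\in G_j^*\cap2Q$, multiply the $d$ inequalities (3.5) and use (3.7):

$$O_j(x)\lesssim O_j(x)\prod_{i=1}^d|F_i(x)|\lesssim\sum_{\boldsymbol\eta}\Big(\prod_{i=1}^db_{\eta_i}E_{\eta_i}(x)\Big)\operatorname{osc}(x,L_{\boldsymbol\eta}).$$

The product $\prod_iE_{\eta_i}$ is constant on each translate of $L_{\boldsymbol\eta}$, and its integral over $L_{\boldsymbol\eta}^\perp$ is $O(\delta^d)$. Integrating first along the translates and applying (3.8), we obtain

$$\int_{G_j^*\cap2Q}O_j\,dx\lesssim\delta^d\,p\,r^{m-1}A(x_Q)^{d+1}. \tag{3.9}$$

Put $\widetilde O_j(x)=\min_{|x'-x|\le c\delta}O_j(x')$. We bound this minimum by an average, use $\mathcal H^m(S\cap B(x',\delta))\lesssim\delta^m$, and sum (3.9) over $Q$. This gives

$$\int_{G_j}\widetilde O_j\,d\mathcal H^m\lesssim\delta^{-d}\int_{G_j^*}O_j\,dx\lesssim j^{2d+2}\,r^{2/\beta-1-(d+1)\sigma}.$$

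By hypothesis, the exponent of $r$ is positive, so the right side is summable in $j$. Together with (3.6) and the Borel–Cantelli lemma, this shows that

$$\widetilde O_j(x)\to0\qquad\text{for }\mathcal H^m\text{-almost every }x\in G.$$

*Step 4: the planes lie close to $S$.* Fix such a point $x=(y_0,\varphi(y_0))$. By (3.5), for large $j$ there is a flat $m$-dimensional disc $D_j$ of radius $p$ on which $|F_1|\ge c/2$ outside a set of measure $o(p^m)$. Its direction is admissible, and its center lies within $c\delta$ of $x$.

Write $F_1=F'+F''$ according to $v=w(x)\mathcal H^m\llcorner S+\nu_x$. Rapid decay of $h_1$ gives $|F'(z)|\lesssim\delta/\operatorname{dist}(z,S)$. Moreover, for every $z'$,

$$\delta^{-m}\int_{D_j}\Big|h_1\Big(\frac{z-z'}\delta\Big)\Big|\,d\mathcal H^m(z)\lesssim(1+|z'-x|/p)^{-n}.$$

Indeed, the left side is always bounded, and it is $O\big((p/\delta)^m(|z'-x|/\delta)^{-n}\big)$ when $|z'-x|\ge4p$. Integrating against $|\nu_x|$ over dyadic annuli and using (3.4), we get

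$$\int_{D_j}|F''|\,d\mathcal H^m=o(p^m).$$

Therefore, outside a subset of $D_j$ of measure $o(p^m)$, we have $|F'|\ge c/4$ and hence $\operatorname{dist}(\cdot,S)\lesssim\delta$.

The disc $D_j$ lies in the graph of an affine map $\alpha_j$. For large $j$, its projection to $\mathbb R^m$ contains $B(y_0,p_j/2)$. Since $\delta=p_j^\beta$,

$$|\varphi-\alpha_j|\lesssim p_j^\beta\quad\text{on }B(y_0,p_j/2),\text{ outside a set of measure }o(p_j^m). \tag{3.10}$$

*Step 5: Whitney extension.* We use an elementary fact. If an affine map $\alpha$ satisfies $|\alpha|\le a$ on at least half of $B(y,t)$, then $|\alpha(y)|+t\|D\alpha\|\lesssim a$.

Apply it to $\alpha_j-\alpha_{j+1}$ on $B(y_0,p_{j+1}/2)$. Since $p_j$ decreases geometrically and $\beta>1$, the $\alpha_j$ converge to an affine map $\alpha$, with $|\alpha_j-\alpha|\lesssim p_j^\beta$ on $B(y_0,p_j)$. By (3.10) and the same fact, $\alpha$ is the first order Taylor polynomial $\tau_{y_0}$ of $\varphi$ at $y_0$.

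So, for almost every $y_0$ in the projection of $G$, there is an integer $N$ such that

$$\big|\{y\in B(y_0,t):|\varphi(y)-\tau_{y_0}(y)|>Nt^\beta\}\big|\le2^{-m-2}|B(y_0,t)|\qquad(0<t\le1/N).$$

Choose a compact set $G'$ of such points, with positive measure, a common value of $N$, and diameter at most $1/(2N)$. Let $y_0,y_1\in G'$ be distinct and put $t=2|y_0-y_1|$. Then $|\tau_{y_0}-\tau_{y_1}|\le2Nt^\beta$ on at least half of $B(y_0,t/2)$. Hence

$$|\varphi(y_0)-\tau_{y_1}(y_0)|\lesssim|y_0-y_1|^\beta,\qquad\|D\varphi(y_0)-D\varphi(y_1)\|\lesssim|y_0-y_1|^{\beta-1}.$$

By Whitney's extension theorem [18, Chapter VI, Theorem 4], these two inequalities imply that $\varphi|_{G'}$ extends to a $C^\beta$ map on $\mathbb R^m$. Its graph meets $K$ in a set of positive $\mathcal H^m$ measure. This contradicts the assumption that $K$ is $\beta$-dust. $\square$

### 3.4 Conclusion of the proofs

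*Proof of Theorem 2.2.* Convergence to $\mathcal S_\sigma f$ is Lemma 3.2. Let $f\in\mathcal M_m$.

By Lemma 3.4, every element of $Y_\sigma$ vanishes on a dust carrying $\mathcal P_1f$. Thus $\mathcal S_\sigma f\preceq\mathcal T_1f$, and

$$\|f-v\|=\|\mathcal P_1f\|+\|\mathcal T_1f-v\|\qquad(v\in X_\sigma).$$

This proves (i). Part (ii) follows from Lemma 3.5 and the maximality of $\mathcal S_\sigma f$. Part (iii) follows from Proposition 3.6, applied to $\mathcal S_\sigma f$ and a $\beta$-dust carrying $\mathcal P_\beta f$.

Finally, for each $\beta\in(1,2)$ and all small $\sigma$, parts (ii) and (iii) give $\mathcal T_{2-}f\preceq\mathcal S_\sigma f\preceq\mathcal T_\beta f$. Letting $\beta\uparrow2$ proves the last assertion. $\square$

*Proof of Corollary 2.3.* Take $m=n-1$ and $v=\partial_if$. Let $c_j$ be the part of $c$ at scale $j$. By Lemma 3.1, $v\in X_\sigma$ as soon as

$$\sum_j2^{(2-\sigma-(n+1)/2)j}\|c_j\|_{\ell^1}<\infty. \tag{3.11}$$

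If $n=2$, boundedness of $f$ gives $\|c_j\|_{\ell^\infty}\lesssim2^{-3j/2}$. Hence $\|c_j\|_{\ell^1}\lesssim2^{-3(1-q)j/2}\|c_j\|_{\ell^q}^q$. In case (a), (3.11) therefore holds with $\sigma=3q/2-1$, for which $1+2\sigma=3q-1$. Case (b) reduces to (a) by taking $q$ near $2/3$.

If $n=3$, there are $O(2^{6j})$ shearlets at scale $j$ centered within distance one of $\operatorname{supp}f$. By rapid decay, the others contribute $O(1)$ to $\|c_j\|_{\ell^1}$. Hölder's inequality gives $\|c_j\|_{\ell^1}\lesssim2^{6(1-1/q)j}$ for every $q>1$. So (3.11) holds for every $\sigma>0$.

In each case, Proposition 3.6 shows that $|Df|$ vanishes on $\beta$-dust. The set $J_f$ has $\sigma$-finite $\mathcal H^{n-1}$ measure, and

$$|Df|\llcorner J_f=|f^+-f^-|\,\mathcal H^{n-1}\llcorner J_f,$$

with $f^+\neq f^-$ on $J_f$ [1, Chapter 3]. So every $\beta$-dust contained in $J_f$ is $\mathcal H^{n-1}$-null. The exhaustion argument of Section 2 gives the required covering. $\square$

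**Remark 3.1.** The restriction $\sigma\le1$ in Theorem 2.2(i) is necessary. If $m\ge2$, the penalty for $(m,\sigma)$ equals that for $(m-1,\sigma-1)$. For $\sigma>1$, Lemma 3.5 then assigns smooth $(m-1)$-dimensional pieces, which are dust, to the shearlets. If $m=1$ and $\sigma>1$, every measure belongs to $X_\sigma$, by (3.1).

For a fixed $\sigma$, a gap remains between the exponents in (ii) and (iii), and we do not claim that either is sharp. The gap closes as $\sigma\to0$, which is what the exact description of the limit requires.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] G. Anzellotti and R. Serapioni. $C^k$-rectifiable sets. *J. Reine Angew. Math.*, 453:1–20, 1994.

[3] E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57:219–266, 2004.

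[4] G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.*, 184:1017–1039, 2016.

[5] G. Del Nin and K. O. Idu. Geometric criteria for $C^{1,\alpha}$-rectifiability. *J. Lond. Math. Soc.*, 105:445–468, 2022.

[6] V. T. Do and A. Goeßmann. An asymptotic analysis of separating pointlike and $C^\beta$-curvelike singularities. arXiv:2107.01949, 2021.

[7] D. Donoho and G. Kutyniok. Microlocal analysis of the geometric separation problem. *Comm. Pure Appl. Math.*, 66:1–47, 2013.

[8] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49:906–931, 1989.

[9] K. Guo and D. Labate. Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.*, 39:298–318, 2007.

[10] K. Guo and D. Labate. Optimally sparse representations of 3D data with $C^2$ surface singularities using Parseval frames of shearlets. *SIAM J. Math. Anal.*, 44:851–886, 2012.

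[11] K. Guo and D. Labate. The construction of smooth Parseval frames of shearlets. *Math. Model. Nat. Phenom.*, 8:82–105, 2013.

[12] K. Guo and D. Labate. Geometric separation of singularities using combined multiscale dictionaries. *J. Fourier Anal. Appl.*, 21:667–693, 2015.

[13] K. Guo and D. Labate. Geometric separation in $\mathbb R^3$. *J. Fourier Anal. Appl.*, 25:108–130, 2019.

[14] G. Kutyniok. Geometric separation by single-pass alternating thresholding. *Appl. Comput. Harmon. Anal.*, 36:23–50, 2014.

[15] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[16] M. Santilli. Rectifiability and approximate differentiability of higher order for sets. *Indiana Univ. Math. J.*, 68:1013–1046, 2019.

[17] J.-L. Starck, M. Elad and D. L. Donoho. Redundant multiscale transforms and their application for morphological component analysis. *Adv. Imag. Elect. Phys.*, 132:287–348, 2004.

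[18] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[19] E. Tasso. Besicovitch–Federer projection theorem for measures. arXiv:2511.12636, 2025.
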